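# Label Pruning when Labels Depend on Each Other: Symmetry, Percolation and Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to prune harmful labels from the output of a multilabel classifier, when each example involves a bounded number of labels but the label set may be much larger than the sample. A method that ignores the names of the labels can still exploit the way they co-occur. We ask whether one method can match, in expected risk and on every distribution, the best such method for that distribution. For every class of co-occurrence graphs closed under subgraphs, we prove a dichotomy. Either a simple method with $m+o(m)$ examples matches the best $m$-example method up to $o(1)$, uniformly in the number of labels, or no method does so with any constant multiple of $m$ examples. The first case holds exactly when the automorphism group of the sample has $o(m)$ orbits in expectation. For classes of bounded degree, this is equivalent to the absence of weighted percolation. For minor-closed classes, it is equivalent to bounded pathwidth. In particular, it fails when the labels form a binary tree and each example involves at most two of them. For pathwidth $w\ge2$, the sample size needed to close the gap is a tower of exponentials of height $\Theta(w)$.

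## 1 Introduction

A multiclass-multilabel classifier assigns to each instance a small subset of $k$ labels. When the labels come from collaborative tagging, $k$ grows with the number of examples $m$, and most labels are observed only a few times. Dekel and Shamir [2] proposed to treat the classifier as a black box, and to prune each label whose false positives outweigh its true positives. They gave conditions under which this lowers the risk, although most individual decisions rest on very little evidence. Their method looks at one label at a time, and they left the use of label dependencies as an open direction.

Dependencies are a natural source of evidence about a rare label. A category that was predicted only twice may always appear next to a category that is known to be harmful. One could smooth the counts of neighboring labels, propagate scores along the co-occurrence graph, or run a graph neural network on it. All of these methods use the pattern in which the labels occur and ignore their names. We call such methods *symmetric*. Rather than analyze them one by one, we ask whether a single method can match all of them, including the one tailored to the true distribution.

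If each example involves a single label, results of this kind are known for arbitrarily large alphabets [1]. We show that with two or more labels per example, the answer depends on the class of graphs that can describe which labels co-occur. Throughout, the number of labels per example is bounded and the class is closed under subgraphs.

* **All classes.** Either one method matches every symmetric method at the price of $o(m)$ additional examples, or no constant factor of additional examples suffices. The deciding quantity is the number of labels that the sample can tell apart (Thm. 1).
* **Bounded degree.** The first case holds if and only if the class does not percolate, where each edge has its own reliability and reliability has a cost (Thm. 2).
* **Minor-closed classes.** The first case holds if and only if the pathwidth is bounded (Thm. 3). The sample size at which the guarantee takes effect is a tower whose height is linear in the pathwidth (Thm. 4).

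Trees are usually regarded as the easiest kind of label dependence, so it may be surprising that they fall on the negative side. None of our results assumes a power law, and none of the upper bounds depends on $k$.

### Related Work

The comparison with the best permutation-invariant rule comes from the compound decision theory of Robbins [11] and Hannan and Robbins [5]; see [8] for recent sharp results. Acharya, Jafarpour, Orlitsky and Suresh [1] gave a classifier that approaches the best label-invariant classifier on every discrete alphabet. Orlitsky and Suresh [9], Valiant and Valiant [13], and Han, Niles-Weed, Shen and Wu [4] proved analogous results for distribution estimation. In these works an observation concerns one symbol, so a symmetric method sees only a collection of counts. Competitive estimation with contexts is studied in [3], and is listed as a direction for further work in [4]. We know of no earlier characterization for observations that link several exchangeable symbols.

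Our method extends the familiar idea of pooling symbols with equal counts [1, 9]. Our orbit count extends the number of distinct counts, which Hao and Orlitsky [6] use to measure the difficulty of competitive estimation. The main contributions here are the converse and the two structural characterizations. The converse draws on the idea of de-anonymizing a graph by aligning it with a known one [10]. The percolation argument borrows from Komlós and Szemerédi [7] the device of finding an expanding subgraph by maximizing a perturbed density.

## 2 Setting and Notation

We work in the post-learning phase of [2], where the initial classifier is fixed. An *example* is a pair $z=(\hat y,y)$ of subsets of $\{1,\dots,k\}$, namely the predicted labels and the true labels. Its *scope* is $\hat y\cup y$. We assume that every scope has at most $s$ labels, for a fixed $s\ge2$. A sample $S$ consists of $m$ independent examples from a distribution $\mathcal D$. For a fixed $\gamma\in(0,1)$, the loss is
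$$\tfrac1s\big((1-\gamma)\,|y\setminus\hat y|+\gamma\,|\hat y\setminus y|\big).$$
Pruning a set $P$ replaces $\hat y$ by $\hat y\setminus P$. If $R_0$ is the initial risk, the risk after pruning is
$$R(P)=R_0+\sum_{j\in P}\Delta_j,\qquad \Delta_j=\mathbb E[g_j(z)],\qquad g_j(z)=\tfrac1s\,\mathbb 1(j\in\hat y)\big(\mathbb 1(j\in y)-\gamma\big).\tag{1}$$
For a set of labels $O$, we write $g_O=\sum_{j\in O}g_j$ and $\Delta_O=\sum_{j\in O}\Delta_j$.

A *pruner* $A$ is a randomized map from samples to label sets. It is *symmetric* if $A(\pi S)$ has the same distribution as $\pi A(S)$, for every sample $S$ and every permutation $\pi$ of the labels. Let $\mathrm{OPT}_m(\mathcal D)$ be the infimum of $\mathbb E[R(A(S))]$ over symmetric pruners with $m$ examples. The infimum is taken separately for each $\mathcal D$.

The *co-occurrence graph* of $\mathcal D$ has as vertices the labels that occur with positive probability. Two labels are adjacent if they lie in a common scope with positive probability. Throughout, $\mathcal G$ is a nonempty class of finite graphs, closed under isomorphism and subgraphs. We define the *regret*
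$$\mathrm{Reg}_{\mathcal G}(m,n)=\sup_k\ \inf_{A}\ \sup_{\mathcal D}\ \Big(\mathbb E_{S\sim\mathcal D^n}[R(A(S))]-\mathrm{OPT}_m(\mathcal D)\Big).$$
Here $A$ ranges over all pruners with $n$ examples, symmetric or not, and $\mathcal D$ ranges over distributions whose co-occurrence graph is in $\mathcal G$.

An *automorphism* of $S$ is a permutation of the labels that preserves $S$ as a multiset of examples. The automorphisms partition the labels into *orbits*. Let $\mathrm{orb}(S)$ be the number of orbits among the labels that occur in $S$. The unseen labels, if there are any, form one more orbit. With the same range for $k$ and $\mathcal D$, put
$$\kappa_m(\mathcal G)=\sup_{k,\mathcal D}\ \frac{\mathbb E[\mathrm{orb}(S)]+1}{m}.$$

**Lemma 1.** *$\mathrm{OPT}_m(\mathcal D)\ge R_0+\mathbb E\big[\sum_O\min\{\Delta_O,0\}\big]$, where $O$ ranges over the orbits of $S$.*

*Proof.* Shuffling the sample preserves both the symmetry of a pruner and its expected risk. We may therefore assume that it depends on $S$ only as a multiset. Given $S$, symmetry then implies that the probability of pruning a label is constant on each orbit. Now apply Eq. (1). □

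Logarithms are natural, and $\log^{(i)}$ is the $i$-fold iterated logarithm. Constants may always depend on $s$ and $\gamma$. The letter $C$ denotes a positive integer.

## 3 The Pruning Method

*Orbit pruning* uses $m+t$ examples and has two steps.

1. Compute the orbits of the first $m$ examples.
2. Prune each orbit $O$ for which the average of $g_O$ over the last $t$ examples is negative.

The second step is the rule of [2], applied to orbits instead of labels. If every example involves one label, an orbit is simply a set of labels with identical counts. In general, two labels are pooled when their entire surroundings in the sample look alike. The method does not need to know the co-occurrence graph.

## 4 Theoretical Analysis

Exact symmetry may seem too demanding a reason for pooling labels. Our first theorem shows that if orbit pruning fails on a class, then every other method fails as well. All proofs appear in the appendix.

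**Theorem 1.** *For every class $\mathcal G$ and all $m,t\ge1$, orbit pruning gives*
$$\mathrm{Reg}_{\mathcal G}(m,m+t)\le\sqrt{m\,\kappa_m(\mathcal G)/t}.\tag{2}$$
*Moreover, exactly one of the following holds.*

*(i) $\kappa_m(\mathcal G)\to0$, and there is $t_m=o(m)$ such that $\mathrm{Reg}_{\mathcal G}(m,m+t_m)\to0$.*

*(ii) $\kappa_m(\mathcal G)\not\to0$, and there are $c>0$ and infinitely many $m$ such that $\mathrm{Reg}_{\mathcal G}(m,Cm)\ge c/C$ for every $C$.*

We call $\mathcal G$ *tame* in case (i). The idea behind case (ii) is that a sample with many orbits contains enough structure to identify many of its labels. We modify the distribution so that a symmetric pruner designed for it can recover the names of these labels. That pruner then knows which of them are harmful, while any pruner fixed in advance has almost no evidence about them.

It remains to determine which classes are tame. A *graph network* in $\mathcal G$ is a graph in $\mathcal G$ without isolated vertices, together with a rate $\lambda_e\ge1$ on each edge. Its *cost* is $\sum_e\lambda_e$. To *percolate* the network, we keep each edge independently with probability $1-e^{-\lambda_e}$. The connected components that remain are called *clusters*. One should think of $\lambda_e$ as the expected number of examples with scope $e$, and of the cost as the sample size.

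**Theorem 2.** *If the graphs in $\mathcal G$ have uniformly bounded degree, the following are equivalent.*

*(a) $\mathcal G$ is tame.*

*(b) For every $\epsilon>0$ there is $L$ such that, in every graph network in $\mathcal G$, the expected number of vertices in clusters of size at least $L$ is at most $\epsilon$ times the cost.*

*(c) As the cost tends to infinity, the expected size of the cluster of a vertex is $o(\mathrm{cost})$, uniformly over graph networks in $\mathcal G$ and over their vertices.*

The main step is the implication from (c) to (b). If (b) fails, we only know that there are clusters of unbounded size. They may be far too small, compared with the network, to identify their labels. We show that by passing to a subgraph and reinforcing a few paths, one can always produce a cluster whose expected size is proportional to the cost.

Next, we allow unbounded degrees, and consider classes that are also closed under merging two adjacent labels, as one would merge near-duplicate categories. These are the *minor-closed* classes. Recall that a graph has *pathwidth* at most $w$ if there is a sequence of bags, each with at most $w+1$ vertices, such that every edge lies in a bag and every vertex occupies a nonempty run of consecutive bags.

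**Theorem 3.** *A minor-closed class is tame if and only if it has bounded pathwidth. Moreover, there is $c>0$ such that every class $\mathcal G$ containing the complete binary trees satisfies $\mathrm{Reg}_{\mathcal G}(m,Cm)\ge c/C$, for all sufficiently large $m$ and every $C$.*

The lower bound uses examples with at most two labels, and it holds even if the pruner is told the tree. Unequal rates are the key. A binary tree has few edges far from its leaves, and these can be made very reliable at little cost.

Our last theorem shows how the difficulty grows with the pathwidth.

**Theorem 4.** *Fix $w\ge2$, let $\mathcal G$ be the class of graphs of pathwidth at most $w$, and let $\tau_m=1/\log^{(2w+4)}m$. There is a constant $K$, depending on $w$, such that for all sufficiently large $m$ and every $C$,*
$$\mathrm{Reg}_{\mathcal G}\big(m,\,m+\lceil\tau_m m\rceil\big)\le\tau_m\qquad\text{and}\qquad \mathrm{Reg}_{\mathcal G}(m,Cm)\ge\frac1{C\,(\log^{(w-1)}m)^{K}}.$$

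Thus, for small $\epsilon$, the sample size beyond which $\mathrm{Reg}_{\mathcal G}(m,2m)\le\epsilon$ lies between towers of exponentials of heights $w-1$ and $2w+4$, each topped by a power of $1/\epsilon$.

## 5 Conclusions

We characterized the dependency structures on which one pruning method can match every symmetric method, regardless of the number of labels. Where this is possible, it is enough to pool the labels that the sample cannot distinguish. Where it is impossible, as on trees, every method is beaten on some distribution by a symmetric method with fewer examples.

Several questions remain. Our positive results use $o(m)$ additional examples, and we have not shown that these can be avoided. The exact height of the tower in Thm. 4 is open. Finally, our analysis is purely statistical. Orbit pruning requires a graph automorphism computation, and Thm. 4 shows that uniform guarantees take effect very slowly. It would be useful to find natural conditions on $\mathcal D$ under which Eq. (2) is small at practical sample sizes.

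## A Technical Proofs

### A.1 Proof of Thm. 1

We begin with Eq. (2). Condition on the first $m$ examples $S$, and let $\hat\Delta_O$ be the average of $g_O$ over the other $t$. The contribution of $O$ to the risk of orbit pruning exceeds $\min\{\Delta_O,0\}$ by at most $|\hat\Delta_O-\Delta_O|$. Since $\sum_O|g_O|\le1$, we have $\sum_O\mathbb E[g_O^2]\le1$. By Cauchy–Schwarz,
$$\sum_O\mathbb E|\hat\Delta_O-\Delta_O|\le\sum_O\sqrt{\mathbb E[g_O^2]/t}\le\sqrt{(\mathrm{orb}(S)+1)/t}.$$
Lemma 1 and Jensen's inequality give Eq. (2). If $\kappa_m\to0$, the choice $t_m=\lceil m\kappa_m^{1/3}\rceil$ gives (i).

For (ii), we extend networks to larger scopes. A *network* in $\mathcal G$ is a finite family $F$ of nonempty sets of at most $s$ labels, with rates $\lambda_f\ge1$, such that the graph joining labels in a common member of $F$ belongs to $\mathcal G$. Cost and percolation are defined as before, and $H\subseteq F$ denotes the percolated family. A family *carries* a sample if it contains all of the sample's nonempty scopes. We need two lemmas.

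**Lemma 2.** *Let $\mathcal D$ have its co-occurrence graph in $\mathcal G$, and let $S\sim\mathcal D^m$. There is a random network in $\mathcal G$, of expected cost at most $4m$, whose percolation $H$ can be coupled with $S$ so that $H$ carries $S$ with probability at least $1-2/m$.*

*Proof.* Extend $S$ to an infinite i.i.d. sequence. Let $H$ be the family of nonempty scopes among its first $N$ terms, where $N$ is Poisson with mean $2m$. By Chebyshev's inequality, $\Pr(N<m)\le2/m$. Each scope $f$ belongs to $H$ independently, with probability $1-e^{-\nu_f}$, where $\nu_f=2m\Pr(\text{the scope is }f)$.

Put $\lambda_f=\max\{\nu_f,1\}$, and include $f$ in $F$ independently with probability $(1-e^{-\nu_f})/(1-e^{-\lambda_f})$. Percolating $F$ gives a family distributed as $H$, so the two can be identified. The contribution of $f$ to the expected cost is at most $2\nu_f$. □

**Lemma 3.** *For every $c\in(0,1]$ there is $K$ with the following property. Let $B\ge1$ and $m\ge K$. Suppose that a network $F$ in $\mathcal G$ has cost at most $Bm$, and that with probability at least $c$, its percolation carries some sample $S$ of $m$ examples with $\mathrm{orb}(S)\ge cm$. Then for all $M\ge e^{KB}m$ and all $C$,*
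$$\mathrm{Reg}_{\mathcal G}(M,CM)\ge e^{-KB}\,\frac{m}{CM}.$$

*Proof.* Let $V$ be the set of labels in $F$. Since rates are at least 1, we have $|F|\le Bm$ and $|V|\le sBm$. Put
$$q=\lceil e^{K_1B}\rceil,\qquad \delta=\frac{\gamma(1-\gamma)\,c^3}{512\,s^2BCq^4},$$
where $K_1$ is large in terms of $c$ and $s$. We take $K$ large in terms of $K_1$.

*The distributions.* Give each $j\in V$ a color $a_j\in\{1,\dots,q\}$ and a sign $\sigma_j\in\{-1,1\}$, all uniform and independent. Given these, define $\mathcal D$ as follows.

* For each $f\in F$, the example $(\emptyset,f)$ has probability $2\lambda_f/M$.
* For each $j\in V$, we have $\hat y=\{j\}$ with probability $8q^2a_j/M$. In that case $y=\{j\}$ with conditional probability $\gamma+\delta\sigma_j$, and $y=\emptyset$ otherwise.
* The remaining probability goes to $(\emptyset,\emptyset)$.

This is a distribution because $M\ge e^{KB}m$. Its co-occurrence graph is the graph of $F$, whatever the colors and signs. By Eq. (1), $\Delta_j=\omega a_j\sigma_j$, where $\omega=8q^2\delta/(sM)$.

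*A symmetric pruner for $\mathcal D$.* The pruner holds $(F,a,\sigma)$ as a fixed table, and receives $M$ examples. It draws a Poisson variable $N$ with mean $M/2$. If $N>M$, it prunes nothing. Otherwise it processes the first $N$ examples as follows.

1. Let $H$ be the family of nonempty $f$ for which $(\emptyset,f)$ was observed. Let $X_j$ be the number of examples with $\hat y=\{j\}$, and let $\hat a_j$ be $X_j/(4q^2)$ rounded to the nearest integer.
2. Consider all pairs $(S_1,S_2)$ of multisets of $m$ examples, such that $H$ carries $S_1$, $F$ carries $S_2$, and some bijection from the labels of $S_1$ to those of $S_2$ maps $S_1$ to $S_2$. For each pair, draw one such bijection uniformly and call it a *candidate*.
3. Choose a candidate $\psi$ that maximizes $|\{j:\hat a_j=a_{\psi(j)}\}|$, breaking ties uniformly.
4. Prune the labels $j$ in the domain of $\psi$ for which $\sigma_{\psi(j)}=-1$.

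Relabeling the input by $\pi$ replaces $\psi$, in distribution, by $\psi\circ\pi^{-1}$. Hence this pruner is symmetric.

We claim that $\psi$ has many fixed points. For the analysis, extend the sample to an infinite sequence and ignore the cutoff at $M$. This changes the outcome with probability at most $2/M$. Then $H$ is the percolation of $F$, and $X_j$ is Poisson with mean $4q^2a_j$. The pairs $(a_j,X_j)$ are independent of each other and of the candidates. We make three observations.

First, suppose that $H$ carries a sample $S$ with $\mathrm{orb}(S)\ge cm$. The candidate drawn for $(S,S)$ is a uniform automorphism of $S$, acting on the labels of $S$. By Burnside's lemma, its expected number of fixed points is $\mathrm{orb}(S)$. This number never exceeds $sm$. So, with overall probability at least $c^2/(2s)$, some candidate has at least $cm/2$ fixed points.

Second, Chebyshev's inequality gives $\Pr(\hat a_j\ne a_j)\le1/q$. By Markov's inequality, at most $cm/8$ colors are misread, except with probability $8sB/(cq)$.

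Third, call $j$ a *false match* of a candidate $\psi$ if $\psi(j)\ne j$ and $\hat a_j=a_{\psi(j)}$. Since $\psi$ is injective, each pair $\{j,\psi(j)\}$ meets at most two other such pairs. So from any set of labels moved by $\psi$, we can select at least a third whose pairs are disjoint. The selected labels are false matches independently, each with probability at most $1/q$. Therefore a given candidate has $cm/8$ or more false matches with probability at most $2^{sm}q^{-cm/24}$. The family $F$ carries at most $3^sBm+1$ distinct examples, so the number of candidates is at most $4^{m+3^sBm}$. For large $K_1$, a union bound shows that every candidate has fewer than $cm/8$ false matches, except with probability $e^{-m}$.

For large $K_1$ and $K$, the exceptional probabilities sum to at most $c^2/(4s)$. Hence, with probability at least $c^2/(4s)$, the chosen candidate scores at least $3cm/8$ and has at least $cm/4$ fixed points.

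The signs are independent of $(a,\psi,N)$, because the first three steps never look at $y$ when $\hat y\neq\emptyset$. Given $(a,\psi,N)$, the mean of $\sigma_j\mathbb 1(\sigma_{\psi(j)}=-1)$ is $-1/2$ if $\psi(j)=j$, and $0$ otherwise. Averaging over $\mathcal D$, we obtain
$$\mathbb E[\mathrm{OPT}_M(\mathcal D)-R_0]\le-\frac{\omega}{2}\cdot\frac{c^2}{4s}\cdot\frac{cm}{4}=-\frac{c^3\omega m}{32s}.\tag{3}$$

*An arbitrary pruner.* Let $A$ use $CM$ examples. It may depend on $F$, but is fixed before the colors and signs are drawn. Flipping $\sigma_j$ changes $\mathcal D$ by at most $16q^3\delta/M$ in total variation, and so changes the law of the sample by at most $16Cq^3\delta$. Given the colors and the other signs, the mean of $\sigma_j\mathbb 1(A\text{ prunes }j)$ is therefore at least $-8Cq^3\delta$. Summing over $j$,
$$\mathbb E[R(A)-R_0]\ge-|V|\,\omega q\cdot8Cq^3\delta\ge-\frac{c^3\omega m}{64s}.\tag{4}$$
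By Eq. (3) and Eq. (4), the regret of $A$ on some $\mathcal D$ is at least $c^3\omega m/(64s)$. This is a constant multiple of $m/(Bq^2CM)$, which proves the lemma. □

Now suppose that $\kappa_m\not\to0$. Then there is $c\in(0,1]$ such that, for arbitrarily large $m$, some $\mathcal D$ has $\mathbb E[\mathrm{orb}(S)]\ge2cm$. Since $\mathrm{orb}(S)\le sm$, we have $\Pr(\mathrm{orb}(S)\ge cm)\ge c/s$.

Take the random network of Lemma 2. For large $m$, its percolation carries a sample with at least $cm$ orbits with probability at least $c/(2s)$. Its cost exceeds $16sm/c$ with probability at most $c/(4s)$. So some realization of the network satisfies the hypothesis of Lemma 3, with $B=16s/c$ and with $c/(4s)$ in place of $c$. Taking $M=\lceil e^{KB}m\rceil$ gives (ii). □

### A.2 Proof of Thm. 2

We first show that one large cluster makes pruning hard.

**Lemma 4.** *For all $d\ge2$ and $\epsilon\in(0,1]$ there is $K$ with the following property. Suppose that a graph network in $\mathcal G$ has $n\ge K$ vertices, degrees at most $d$, cost at most $Bn$ with $B\ge1$, and a vertex whose cluster has expected size at least $\epsilon n$. Then $\mathrm{Reg}_{\mathcal G}(M,CM)\ge e^{-KB}n/(CM)$ for all $M\ge e^{KB}n$ and all $C$.*

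*Proof.* With probability at least $\epsilon/2$, the cluster has at least $\epsilon n/2$ vertices. Take a rooted spanning tree of it. Whenever $v$ is the $i$-th child of $u$, take $i$ copies of the example $(\{u\},\{v\})$. Add copies of $(\emptyset,\emptyset)$ to reach $m=dn$ examples.

An automorphism of this sample fixes the root, which is the only label in it that never appears as a true label. If it fixes a vertex, then it fixes each child of that vertex, since the children have distinct multiplicities. So the sample has at least $\epsilon n/2$ orbits. Apply Lemma 3 with $c=\epsilon/(2d)$. □

In the rest of this section, $d\ge2$ bounds the degrees in $\mathcal G$. Note that a graph network has at most twice as many vertices as its cost.

**(a) implies (c).** If (c) fails, there are $\epsilon\in(0,1]$ and networks of unbounded cost in which the cluster of some vertex has expected size at least $\epsilon$ times the cost. If such a network has $n$ vertices, its cost lies between $n/2$ and $n/\epsilon$. Lemma 4 then shows that $\mathrm{Reg}_{\mathcal G}(M,2M)\not\to0$. By Eq. (2), $\mathcal G$ is not tame.

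**(b) implies (a).** Fix $\epsilon>0$, and take $L\ge2$ from (b). Given $\mathcal D$, let $F$ be the network of Lemma 2. Form a graph network in which each $f\in F$ adds $\lambda_f+2\log s$ to the rate of every pair inside $f$. Its expected cost is $O(m)$.

View each contribution to a rate as an independent chance of keeping that edge. The chances contributed by $f$ all succeed with probability at least $1-e^{-\lambda_f}$. We can therefore couple the two percolations so that all pairs inside $f$ are kept whenever $f\in H$.

Join two labels if they share an example of $S$, and consider the connected components. By (b) and the coupling, components with at least $L$ labels contain $O(\epsilon m)+O(1)$ labels in expectation. Components with fewer than $L$ labels but more than $L/\epsilon$ examples contain at most $\epsilon m$ labels in total. The other components have a number of isomorphism types that is bounded in terms of $L$, $\epsilon$ and $s$. Exchanging two isomorphic components is an automorphism of $S$, so these components contribute a bounded number of orbits. Hence $\limsup_m\kappa_m=O(\epsilon)$, and $\epsilon$ is arbitrary.

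**(c) implies (b).** Suppose that (b) fails for some $\epsilon>0$. Let $r$ be a large integer, and put $U=r\log r$. Constants below depend on $\epsilon$ but not on $r$. Choose a graph network $G$, of cost $\Lambda$, in which more than $\epsilon\Lambda$ vertices are expected to lie in clusters of size at least $d^{r+1}$. For a vertex $u$, let $\lambda(u)$ be the total rate of its edges, and extend $\lambda$ additively to vertex sets. We construct a network that violates (c), in three steps.

*Step 1: a small set of terminals.* Explore the cluster of a vertex $v$ in breadth-first layers $L_0=\{v\},L_1,\dots$. If the cluster has at least $d^{r+1}$ vertices, then $L_r\ne\emptyset$. Given the exploration up to $L_i$, the next layer is empty with probability at least $e^{-\lambda(L_i)}$. Call $L_i$ *thin* if $\lambda(L_i)\le\frac12\log r$. The exploration survives $r/2$ or more thin layers with probability at most
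$$(1-r^{-1/2})^{r/2}\le e^{-\sqrt r/2}.$$
If this does not happen and $L_r\neq\emptyset$, then $\lambda(L_0\cup\dots\cup L_{r-1})\ge U/4$. For large $r$, the last inequality therefore holds for at least $\epsilon\Lambda/2$ vertices $v$ in expectation.

Make each vertex $u$ a *terminal* independently, with probability $\min\{1,\lambda(u)/U\}$. The expected number of terminals is at most $2\Lambda/U$. A vertex set of weight at least $U/4$ contains a terminal with probability at least $1-e^{-1/4}>1/5$.

Call a vertex *served* if a path of at most $r$ kept edges joins it to a terminal. The expected number of served vertices is at least $\epsilon\Lambda/10$. We can therefore fix a terminal set $T$ for which this expectation is at least $\frac{\epsilon}{30}(\Lambda+U|T|)$.

Assign each served vertex to the first terminal that serves it, in some fixed order. For $Y\subseteq T$, let $\mu(Y)$ be the expected number of vertices assigned to $Y$, divided by $U$. The *territory* of a terminal is the set of edges of $G$ with both ends within distance $r$ of it. Put
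$$b(Y)=|Y|+\frac1U\,(\text{total rate of the union of the territories of }Y).$$
Then $\mu(T)\ge\frac\epsilon{30}\,b(T)$. Call two terminals *neighbors* if their distance in $G$ is at most $2r$. Terminals that are not neighbors have disjoint territories.

*Step 2: an expanding set of terminals.* Let $\Phi(x)=x+\sqrt x$. Choose a nonempty $X\subseteq T$ that maximizes $\rho=\Phi(\mu(X))/b(X)$, and write $W=\mu(X)$. Then $\rho\ge\epsilon/30$, and $\Phi(\mu(Y))\le\rho\,b(Y)$ for every $Y\subseteq T$.

For $u\in X$, this gives
$$\Phi(W-\mu(u))\le\rho\,(b(X)-1)=\Phi(W)-\rho.$$
Since $\Phi$ is subadditive, $\Phi(\mu(u))\ge\rho$, and so $\mu(u)\ge c_1$ for a constant $c_1>0$. It follows that $W\ge c_1|X|$ and $b(X)=O(W)$.

Let $Y\subseteq X$ be nonempty, and let $Y^+$ consist of $Y$ and its neighbors in $X$. Write $x=\mu(Y)$ and $x'=\mu(Y^+)$. Disjointness of territories gives $b(Y)+b(X\setminus Y^+)\le b(X)$. Hence
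$$x+\sqrt x\le\Phi(W)-\Phi(W-x')\le x'+x'/\sqrt W.$$
If $x'\le W/4$, the right side is at most $x'+\sqrt{x'}/2$. With $\eta=\sqrt{x'}-\sqrt x$, this rearranges to $\sqrt x/2\le\eta\,(2\sqrt x+\eta+1/2)$. Since $x\ge c_1$, we get $\eta\ge c_2$ for a constant $c_2>0$. By induction, in the neighbor graph on $X$,
$$\mu(\text{any ball of radius }i)\ge\min\{W/4,\ c_2^2\,i^2\}.\tag{5}$$

*Step 3: joining the terminals.* Let $N_0=X$. For $i\ge1$, let $N_i$ be a maximal subset of $X$ whose pairwise distances in the neighbor graph exceed $2^i$. Let $I$ be the least positive integer with $4^I\ge W$. For $i\geq1$, the balls of radius $2^{i-1}$ around the points of $N_i$ are disjoint. By Eq. (5) and the bound $W\ge c_1|X|$, we have $|N_i|=O(W/4^i)$ for all $0\le i\le I$. In particular, $|N_I|=O(1)$.

For $i<I$, the maximality of $N_{i+1}$ lets us join each point of $N_i$ to a point of $N_{i+1}$ by a path in $G$ with at most $2^{i+2}r$ edges. Form a new network from the territories of $X$, with their original rates, together with these paths. Each path of level $i$ adds $\log(16\cdot4^ir)$ to the rate of each of its edges. The new graph is a subgraph of $G$, and its cost is at most
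$$U\,b(X)+\sum_{i<I}O(W/4^i)\cdot2^{i+2}r\log(16\cdot4^ir)=O(WU).$$

Again, view the added rates as independent chances of keeping edges. A path of level $i$ then fails with probability at most $2^{-i-2}$. So each terminal of $X$ is joined to $N_I$ with probability at least $1/2$, independently of the original percolation. A vertex assigned to a terminal is joined to it inside its territory. Therefore at least $WU/2$ vertices are joined to $N_I$ in expectation, and the cluster of some point of $N_I$ has expected size $\Omega(WU)$.

This is a constant fraction of the cost. The cost itself is then $\Omega(WU)=\Omega(r\log r)$, which tends to infinity with $r$. Hence (c) fails. □

### A.3 Proof of Thm. 3

Consider a complete binary tree with $n$ vertices. Give rate $i+2$ to each edge whose lower end is at height $i$ above the leaves. The cost is at most $n\sum_{i\ge0}(i+2)2^{-i}=6n$. Each vertex is joined to the root with probability at least $1-\sum_{i\ge0}e^{-i-2}>1/2$. So Lemma 4 applies with $d=3$, $\epsilon=1/2$ and $B=6$. Given a large $M$, take the largest such tree with $e^{6K}n\le M$. Then $n/M\ge e^{-6K}/3$, which proves the second statement.

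Robertson and Seymour [12] proved that for every forest $T$, the graphs with no $T$ minor have bounded pathwidth. A minor-closed class of unbounded pathwidth therefore contains every complete binary tree. By the second statement and Eq. (2), it is not tame. Conversely, classes of bounded pathwidth are tame by Eq. (6) below. □

### A.4 Proof of Thm. 4

Constants in this section may depend on $w$.

**The upper bound.** Fix $\mathcal D$ and a sequence of bags for its co-occurrence graph. Every scope is a clique, and so lies in some bag, because pairwise intersecting intervals have a common point. Assign each possible example to one bag that contains its scope.

Divide $[0,m)$ into consecutive segments, one for each bag. The length of a segment is $m$ times the probability of the examples assigned to its bag. Place each sampled example uniformly in the segment of its bag, so that the positions are independent and uniform on $[0,m)$. The segments of the bags containing a label $j$ form an interval $I_j$, which contains every example that involves $j$. Each point lies in at most $w+1$ of these intervals.

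Except with probability $2/m$, we can regard the $m$ positions as a subset of a Poisson process of rate 2 on $[0,m)$. The exceptional event adds $O(1)$ to $\mathbb E[\mathrm{orb}(S)]$.

For $0\le i\le w+1$, define
$$a_0=\tfrac1{10}\log^{(2w+4)}m,\qquad \ell_i=a_i\lceil e^{4a_i}\rceil,\qquad a_{i+1}=e^{2\ell_i^2}.$$
For large $m$ we have $10a_{i+1}\le\exp(\exp(10a_i))$, and therefore $a_{w+2}\le m$.

At *level* $i$, tile the half-line by *windows* of length $\ell_i$, and tile each window by *cells* of length $a_i$. At most $2m/\ell_i$ windows meet $[0,m)$. We use the following terms at level $i$.

* A *hub* is a label with $|I_j|\ge a_{i+1}$. There are at most $(w+1)m/a_{i+1}$ hubs.
* A cell is *marked* if it contains a point that lies in no interval $I_j$ with $a_i\le|I_j|<a_{i+1}$.
* A *gap* is a marked cell that contains no point of the Poisson process.
* The *block* of a window consists of the examples of $S$ between its first and last gaps.

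A label with examples on both sides of a gap must be a hub. Indeed, its interval contains the gap, so it has length at least $a_i$ and contains the point that marks the gap. Consequently, a label in a block is either a hub or occurs only in that block.

There are $w+2$ levels, and each point lies in at most $w+1$ intervals. So every example lies in a marked cell at some level. At level $i$, the marked cells are gaps independently, each with probability at least $e^{-2a_i}$. In one window, the marked cells before the first gap therefore contain at most $2a_ie^{2a_i}$ points in expectation. The same holds for those after the last gap. (If there is no gap, all marked cells are counted here.) The expected number of examples that lie in no block of any level is thus at most
$$\sum_i\frac{2m}{\ell_i}\cdot4a_ie^{2a_i}=O(me^{-2a_0}).$$
We count each label of these examples as a separate orbit.

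It remains to count the orbits of labels in the blocks of a given level $i$. Let $N$ be the number of Poisson points in a window. Since $\mathbb E[N]\le2\ell_i$, we have
$$\mathbb E[N\,\mathbb 1(N>4\ell_i)]\le2\,\mathbb E|N-\mathbb E N|=O(\sqrt{\ell_i}).$$
So windows with more than $4\ell_i$ points contribute $O(m/\sqrt{\ell_i})=O(me^{-2a_0})$ labels in expectation. The hubs, together with the other windows that contain an endpoint of a hub's interval, contribute $O(\ell_im/a_{i+1})$ labels.

These endpoints divide the line into $O(m/a_{i+1})$ stretches, and each remaining window lies inside one stretch. At most $w+1$ hubs occur in a stretch. Up to renaming the non-hub labels, a block of at most $4\ell_i$ examples in a given stretch has one of $\exp(O(\ell_i\log\ell_i))$ types. If two blocks in a stretch have the same type, then exchanging their non-hub labels and fixing all other labels is an automorphism of $S$. So each stretch contributes at most $e^{\ell_i^2}$ orbits, and all stretches together contribute $O(me^{-\ell_i^2})$.

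Summing over the levels gives
$$\kappa_m=O(e^{-2a_0}).\tag{6}$$
Since $\tau_m=1/(10a_0)$, Eq. (2) with $t=\lceil\tau_mm\rceil$ bounds the regret by $O(\sqrt{a_0}\,e^{-a_0})$. This is at most $\tau_m$ for large $m$.

**The lower bound.** For a large integer $N$, put $x_w=N$ and $x_{i-1}=\lceil\log x_i\rceil$. Let $T_1$ be a path on $x_1$ vertices, rooted at an end. To form $T_i$, take a path on $x_i$ vertices rooted at an end, and join each of its vertices to the root of its own copy of $T_{i-1}$. The edges introduced in forming $T_i$ have *level* $i$.

All degrees in $T_w$ are at most 3. By induction, $T_i$ has pathwidth at most $i$: add each vertex of the new path to all bags of its copy of $T_{i-1}$, and place a bag for each path edge between consecutive copies.

Give each edge of level $i$ the rate $\log(2wx_i)$. The route from a vertex to the root uses at most $x_i$ edges of level $i$, so it survives with probability at least $1/2$.

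Let $n(N)$ be the number of vertices of $T_w$. For $i\ge2$, there are at most $2n(N)/x_{i-1}$ edges of level $i$, each of rate $O(x_{i-1})$. There are at most $n(N)$ edges of level 1, each of rate $O(\log^{(w)}N)$. The cost is therefore at most $B(N)\,n(N)$, where $B(N)$ is a constant multiple of $\log^{(w)}N$.

Let $K'$ be the constant of Lemma 4 for $d=3$ and $\epsilon=1/2$. Given a large $M$, take the largest $N$ with $e^{K'B(N)}n(N)\le M$. Since $n(N+1)=O(n(N))$ and $B(N+1)=O(B(N))$, we have $n(N)/M\ge e^{-O(B(N))}$. Also $N\le M$. Lemma 4 now gives
$$\mathrm{Reg}_{\mathcal G}(M,CM)\ge\frac{\exp(-O(\log^{(w)}M))}{C}=\frac{1}{C\,(\log^{(w-1)}M)^{O(1)}}.\qquad\square$$
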